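# The Price of Mirrors: Network Lower Bounds for PageRank on Graph Engines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph engines compute PageRank by keeping copies of each vertex synchronized across machines. Random-walk algorithms such as FrogWild avoid most of this traffic at low accuracy. We prove that at higher accuracy no protocol can avoid it.

We consider directed graphs on $n$ vertices, with constant teleportation probability, stored on $M\le n$ machines in a balanced layout chosen independently of the graph. If each machine stores all edges at its own vertices, then $\ell_1$ error $\epsilon$ requires $\Omega(n\min\{M,\epsilon^{-1/2},\sqrt n\})$ bits. Power iteration is therefore optimal up to logarithmic factors when $M\le\sqrt n$ and $\epsilon\le M^{-2}$. The previous bound for PageRank in this model was near-linear in $n$.

For $M\le cn^{1/3}$ and $\epsilon\le c/n$, where $c$ is a small constant, every such layout with at most two copies of each edge requires $\Omega(n\sqrt M)$ bits. The grid vertex-cut matches this up to logarithmic factors. Finally, for $M=n^{\Omega(1)}$ and any constant number of copies, finding one vertex whose PageRank is within $c/n^2$ of the maximum requires $nM^{\Omega(1)}$ bits.

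## 1 Introduction

Graph engines such as Pregel [15] and PowerGraph [9] spread a graph over a cluster, where network traffic is often the dominant cost. In an *edge-cut*, every vertex has a home machine that stores all of its edges. In a *vertex-cut*, every edge is stored on one machine. In both cases a machine holding an edge at $v$ keeps a *mirror* of $v$, and each step of power iteration updates all mirrors. An edge-cut can have about $nM$ mirrors, and the grid vertex-cut has $O(n\sqrt M)$.

Mitliagkas, Borokhovich, Dimakis and Caramanis designed FrogWild [16] to escape this cost. It moves a few random walkers, synchronizes only some of the mirrors, and settles for an approximate list of the heaviest vertices. Behind that design, and behind much work on graph partitioning, is the belief that an accurate answer has to pay for the mirrors.

The corresponding belief is false for other basic problems. When two machines store the same edge, their messages can be made to cancel. This is how connectivity and minimum spanning trees are computed in an edge-cut with $\tilde O(n)$ bits, however many mirrors there are [1, 12, 18].

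For PageRank in an edge-cut, the best known lower bound is near-linear in $n$ [19], and two-party arguments cannot improve it by more than logarithmic factors. If we split the machines into two sides, both sides know every edge between them. Power iteration then sends only polylogarithmically many bits across the split for each vertex on the smaller side. Even summing over disjoint groups of machines gives just $\tilde O(n)$.

**Contributions:** We show that the belief is correct for PageRank, for balanced layouts that do not depend on the graph. The bounds hold for randomized protocols with any number of rounds and unlimited local computation.

First, we determine the traffic of edge-cuts up to logarithmic factors for $M\le\sqrt n$ and $\epsilon\le M^{-2}$. It is $nM$, the cost of full synchronization.

Second, we determine the best traffic achievable by *any* layout with at most two copies of each edge, for $M\le cn^{1/3}$ and $\epsilon\le c/n$. It is $n\sqrt M$, again up to logarithmic factors.

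Third, we show that a short output does not remove the cost. With polynomially many machines, finding the top vertex to accuracy $c/n^2$ needs polynomially superlinear traffic in every layout with a bounded number of copies.

The main tool extracts something like a set of mirrors from an arbitrary protocol for a matrix-vector product. It gives each machine a set of inputs that it has learned and a set of outputs that it must contribute to. Both sets are controlled by the traffic. If an entry is stored on two machines and one of them has not learned the input, the other almost always has to contribute to the output.

### 1.1 Notation

We write $[M]=\{1,\dots,M\}$, and $z'$ for the transpose of $z$. Logarithms, entropy $\mathbb H$, mutual information $\mathbb I$ and divergence $\mathrm{KL}$ are in base 2. A tilde hides factors polylogarithmic in $n/\epsilon$. Throughout, $n$ is sufficiently large and $M\le n$. The letter $c$ denotes a sufficiently small positive constant. Constants may depend on the fixed parameters $p_T$, $\beta$ and $r$ below.

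## 2 Problem and Main Results

### 2.1 Problem Formulation

The input is an unweighted directed graph on $n$ vertices. Self-loops are allowed, and every vertex has out-degree $d_{\rm out}(v)\ge1$.

**Definition 1 (PageRank).** Fix $p_T\in(0,1/2]$ and put $\gamma=1-p_T$. The PageRank vector $\pi$ is the solution of
$$\pi(u)=\frac{p_T}{n}+\gamma\sum_{v\to u}\frac{\pi(v)}{d_{\rm out}(v)}.$$

**Definition 2 (Layout).** A *layout* assigns to every ordered pair of vertices a nonempty set of machines, which are told whether that edge is present. The layout is public. It may be random, but it is independent of the graph.

- It has *$r$ copies* if each pair is assigned at most $r$ machines.
- It is *balanced* if, with probability $1-o(1)$, no machine is assigned more than $\beta n^2/M$ pairs, for a fixed integer $\beta$.
- It is an *edge-cut* if the pair $v\to u$ is assigned $\{h(v),h(u)\}$, for a home map $h$.

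A vertex-cut is a layout with one copy. In a balanced edge-cut, each machine is home to at most $\beta n/M$ vertices. Equal-size partitions are balanced, as is random hashing of vertices when $M\le n/\log n$.

**Definition 3 (Protocol).** A coordinator has a private channel to each machine. In each step it chooses a machine, sends one bit and receives one bit. A reply depends only on the machine's input, its own channel, and public coins. The coordinator produces the output. The *traffic* is the worst-case number of bits exchanged. The *failure probability* is taken over the coins and the layout, for the worst graph.

Point-to-point messages that carry addresses can be relayed through the coordinator. This costs a constant factor, plus $O(M)$ bits. Synchronous networks are treated in Section 3.

#### 2.1.1 Accuracy

We consider two tasks. The first is to output $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\epsilon$. The second is the captured-mass objective of [16]: output $k$ vertices whose total PageRank is within $\epsilon$ of the best possible. We prove lower bounds for $k=1$, and call this *finding the top vertex with error $\epsilon$*.

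### 2.2 Algorithms

There are two standard upper bounds. In an edge-cut, each step of a random walk costs $O(\log n)$ bits. Independent walks therefore solve the first task with $\tilde O(n/\epsilon^2)$ bits and the second with $\tilde O(k/\epsilon^2)$ bits. The other bound comes from full synchronization.

**Proposition 4 (Power Iteration).** *Suppose each pair is designated to one of its machines, and the pairs at each vertex are designated to at most $\lambda$ machines. Then both tasks can be solved with traffic $O(n\lambda\log^2(n/\epsilon))$.*

*Proof.* The coordinator first collects the local out-degrees. In each iteration it sends $\hat\pi(v)/d_{\rm out}(v)$ to the machines of $v$ and collects their partial sums. The iteration contracts by $\gamma$ in $\ell_1$. So $O(\log(2/\epsilon))$ iterations with $O(\log(n/\epsilon))$-bit numbers give $\ell_1$ error $\epsilon$. The top $k$ entries of $\hat\pi$ then lose mass at most $\epsilon$. ∎

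An edge-cut has $\lambda\le M$. The *grid vertex-cut* splits the vertices into $\lfloor\sqrt M\rfloor$ nearly equal classes and gives each ordered pair of classes its own machine. It is balanced and has $\lambda\le2\sqrt M$.

### 2.3 Main Results

**Theorem 1 (Edge-Cuts).** *In a balanced edge-cut, every protocol that achieves $\ell_1$ error $\epsilon$ with failure probability at most $10^{-3}$ has traffic*
$$\Omega\big(n\cdot\min\{M,\ \epsilon^{-1/2},\ \sqrt n\}\big),$$
*provided the minimum exceeds a sufficiently large constant.*

**Remark 5 (Scaling).** For $M\le\sqrt n$, the bound reaches $\Omega(nM)$ at $\epsilon=M^{-2}$, and the hard graphs have maximum degree $O(M^2)$. For a fixed cluster, neither the accuracy nor the degree has to grow with $n$.

The next result lets the engine choose its layout.

**Theorem 2 (Two Copies).** *Let $1/c\le M\le cn^{1/3}$ and $\epsilon\le c/n$. In every balanced layout with two copies, every protocol that achieves $\ell_1$ error $\epsilon$ with failure probability at most $10^{-3}$ has traffic $\Omega(n\sqrt M)$.*

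The last result allows more replication and asks for only one vertex.

**Theorem 3 (Top Vertex).** *Fix $r\ge1$ and let $\epsilon\le c/n^2$. Suppose a protocol finds the top vertex with error $\epsilon$ and failure probability at most $1/\log^2n$, in a balanced layout with $r$ copies. Then its traffic $T$ satisfies*
$$T+n=\Omega\big(nM^{1/(6r+1)}/\log n\big).$$
*If the layout is an edge-cut, then $T+n=\Omega(n\sqrt M/\log n)$.*

The proofs are in Appendix B.

### 2.4 Prior Work

Klauck et al. [13] introduced the $k$-machine model, which is an edge-cut with random homes and polylogarithmic bandwidth per link. In our notation, they compute PageRank in $\tilde O(n/M)$ rounds. Pandurangan, Robinson and Scquizzato [19] show that $\tilde\Theta(n/M^2)$ rounds are necessary and sufficient at constant accuracy. This is the closest earlier result, and it corresponds to $\tilde\Theta(n)$ total traffic. Sami and Twigg [21] prove lower bounds for stationary distributions when the graph itself is the communication network.

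Phillips, Verbin and Zhang [20] and Woodruff and Zhang [22] prove $\tilde\Omega(nM)$ bounds for several graph problems when edges are placed adversarially. Their symmetrization method isolates one machine at a time. It suits vertex-cuts, where each machine has a private input. In an edge-cut, every edge leaving a machine is already known elsewhere. Indeed, [22] suggests keeping a vertex's edges together, or limiting replication, as ways around its bounds.

When every vertex is a machine that knows its neighbors, quadratic message bounds are known for comparison-based algorithms [17]. Bounds of that kind need not hold for general algorithms [12]. Communication bounds in numerical linear algebra, such as [4, 7, 10], concern schedules of prescribed arithmetic operations. We make neither restriction.

Several of our tools come from elsewhere. Treating part of the system as a source of short advice is familiar from succinct matrix-vector data structures [5] and the multiphase problem [14]. The proof of Theorem 2 uses the inner-product bound of Chor and Goldreich [6]. The proof of Theorem 3 uses Cauchy–Schwarz as in Babai, Nisan and Szegedy [3], subsampling as in Katz and Trevisan [11], spread families as in [2], and Finner's inequality [8]. To our knowledge, Lemmas 11 and 14 are new.

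## 3 Consequences

Theorem 1 and Proposition 4 separate the two standard designs, whatever algorithm is run on the edge-cut.

**Corollary 6.** *For $1/c\le M\le\sqrt n$ and $\ell_1$ error $M^{-2}$, every balanced edge-cut needs $\Omega(nM)$ bits, while the grid vertex-cut needs $\tilde O(n\sqrt M)$.*

In a synchronous network, silence can carry information. The coordinator can still simulate an algorithm with polynomially many rounds. It asks each machine when it would next send if it received nothing further, and advances to the earliest such round. It relays that round's messages together with the round number, and repeats the question only to the senders and receivers.

The overhead is $O(\log n)$ bits per message. Starting the simulation and collecting the outputs takes $O(n\log n)$ more. This gives two further corollaries, both for failure probability $10^{-3}$.

**Corollary 7.** *In the model of [13] with $\log^2n\le M\le\sqrt n$ machines, PageRank with $\ell_1$ error $M^{-2}$ takes $\tilde\Theta(n/M)$ rounds.*

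*Proof.* A round carries $\tilde O(M^2)$ bits, so Theorem 1 gives the lower bound. In one step of power iteration, each machine sends each other machine one partial sum per vertex homed there. This takes $\tilde O(n/M)$ rounds. ∎

The quadratic speedup in $M$ obtained in [19] thus becomes a linear speedup at this accuracy.

**Corollary 8.** *Suppose each vertex is a machine that knows its in-neighbors and out-neighbors and can message any other vertex. Achieving $\ell_1$ error $1/n$ in polynomially many rounds requires $\tilde\Omega(n^{3/2})$ bits.*

Some gaps remain. We do not determine the traffic of edge-cuts for $M>\sqrt n$. Below the full-synchronization threshold, our lower bound grows as $\epsilon^{-1/2}$, while the cost of random walks grows as $\epsilon^{-2}$. We do not claim that Theorem 3 is tight. Layouts computed from the graph are outside our model. Some restriction on them is necessary, since a partitioner could otherwise encode the top vertex in the layout itself.

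# Appendix

## A Transcript Model

Fix the layout and the coins, and let the inputs be random. In our reductions the coordinator also has an input.

Encode the history of channel $p$ by a prefix-free string $\Pi_p$, with three bits per step and one final bit. Write $\Pi=(\Pi_p)_p$ and $\Pi_S=(\Pi_p)_{p\in S}$, and put
$$c_p=\mathbb E|\Pi_p|,\qquad c(S)=\sum_{p\in S}c_p,\qquad C=c([M]).$$
Then $c_p\ge1$ and $\mathbb H(\Pi_S)\le c(S)$. A protocol with traffic $T$ has $C\le2T+M$. By Kraft's inequality, at most $2^\ell$ values of $\Pi_S$ have total length at most $\ell$.

An input of machine $p$ is *consistent* with a channel history if the machine would give the recorded replies to the recorded queries. This does not depend on the coordinator's input. For a fixed coordinator input, a *complete transcript* is a leaf of the coordinator's decision tree.

**Lemma 9.** *Fix the coordinator's input. A complete transcript occurs exactly when every machine's input is consistent with it. If two distinct complete transcripts agree on the channels of a set $S$, then some machine outside $S$ has no input consistent with both.*

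*Proof.* The first claim follows by induction on the steps. For the second, take the first step at which the transcripts differ. The coordinator sends the same bit to the same machine after the same history, and the replies differ. That machine is not in $S$. ∎

Lemma 9 and the entropy bound still hold if a group of machines is treated as one machine, whose transcript is the tuple of their transcripts.

**Lemma 10 (Fano).** *Let $X$ be uniform on a finite set $\Omega$. Let $S(Y)\subseteq\Omega$ have density at most $2^{-t}$ for every value of $Y$. Then $\mathbb P(X\in S(Y))\le(\mathbb I(X;Y)+1)/t$.*

*Proof.* If this probability is $\eta$, then $\mathbb H(X\mid Y)\le1+\log|\Omega|-\eta t$. ∎

## B Theorem Proofs

### B.1 Extracting Mirrors from a Protocol

Let $W$ be a set of $N$ rows, $U$ a set of $N$ columns, and $\Gamma\subseteq W\times U$ a set of *entries*. In the *gather problem*, the matrix $A$ has independent uniform bits on $\Gamma$ and zeros elsewhere. Entry $(u,v)$ is known to a set $L(u,v)$ of one or two machines. The coordinator holds an independent uniform $x\in\mathbb F_2^U$ and outputs a guess $\hat y$ for $Ax$ over $\mathbb F_2$.

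A row $u$ is *reliable* if $\mathbb P(\hat y_u\ne(Ax)_u)\le0.1$. We regard an entry with a single copy as shared with a dummy machine $0$, which never communicates.

**Lemma 11 (Mirror Lemma).** *Fix a deterministic protocol for the gather problem and an integer $D\ge1000$. There are sets $X_q\subseteq U$, with $X_0=\emptyset$, and sets $Z_p\subseteq W$ such that*
$$|X_q|\le1000\,c_q,\qquad |Z_p|\le8c_p+1000\,C/D,$$
*and the following holds. For every $p\in[M]$, every $q\ne p$ and every reliable row $u\notin Z_p$, fewer than $D$ columns $v\notin X_q$ have $L(u,v)=\{p,q\}$.*

*Proof.* Order the columns and define
$$X_q=\{v:\ \mathbb I(x_v;\Pi_q\mid A,x_{<v})>10^{-3}\}.$$
Summed over all $v$, these terms equal $\mathbb I(x;\Pi_q\mid A)\le c_q$. Hence $|X_q|\le1000c_q$. The bits of $x$ are independent of each other and of $A$. So every set $S$ of columns disjoint from $X_q$ satisfies
$$\mathbb I(x_S;A,\Pi_q)\le\sum_{v\in S}\mathbb I(x_v;A,\Pi_q,x_{<v})\le|S|/1000.\tag{1}$$

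Fix $p$. Let $Z_p$ consist of the reliable rows $u$ for which there are a machine $q(u)\ne p$ and a set $S_u$ of $D$ columns outside $X_{q(u)}$, with $L(u,v)=\{p,q(u)\}$ for all $v\in S_u$. Fix one such choice for each row. It remains to bound $|Z_p|$.

Write $a_u=A_{u,S_u}$ and $a=(a_u)_{u\in Z_p}$, and let $B$ denote all other entries. The input of a machine $q\neq p$ is determined by $B$ and $a^q=(a_u)_{q(u)=q}$. The parts $a^q$ are disjoint.

*Step 1: the posterior is close to a product.* Given $(x,B,\Pi)$, the vector $a$ is uniform on the set $\mathcal C$ of values consistent with all channels. Let $\mathcal R\supseteq\mathcal C$ be the set of values consistent with all channels other than $p$. Then $\mathcal R=\prod_{q\ne p}\mathcal R_q$, where $\mathcal R_q$ is a set of values of $a^q$ determined by $(B,\Pi_q)$. We claim that
$$\mathbb E\log\frac{|\mathcal R|}{|\mathcal C|}\le c_p.\tag{2}$$

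To see this, condition on $(x,B)$ and let $\mu$ be the uniform measure on values of $a$. A transcript has probability $\mu(\mathcal C)$. By Lemma 9, distinct transcripts with the same $\Pi_p$ have disjoint sets $\mathcal R$. Therefore
$$\mathbb E\,\frac{\mathbb P(\Pi_p)\,\mu(\mathcal R)}{\mu(\mathcal C)}=\sum_\Pi\mathbb P(\Pi_p)\,\mu(\mathcal R)\le1,$$
where the sum is over transcripts of positive probability. Jensen's inequality gives $\mathbb E\log(|\mathcal R|/|\mathcal C|)\le\mathbb H(\Pi_p\mid x,B)\le c_p$, which is (2).

Now order $Z_p$. Let $\rho_u$ and $\nu_u$ be the laws of $a_u$ given the actual values $a_{<u}$, under the uniform measures on $\mathcal C$ and $\mathcal R$ respectively. By the chain rule for divergence, (2) becomes
$$\sum_{u\in Z_p}\mathbb E\,\mathrm{KL}(\rho_u\|\nu_u)\le c_p.\tag{3}$$
Since $\mathcal R$ is a product, $\nu_u$ is determined by
$$Y_u=\big(B,\ \Pi_{q(u)},\ (a_w)_{w<u,\ q(w)=q(u)}\big).$$

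*Step 2: most rows are not revealed by $q(u)$.* Put $\alpha_u=\mathbb I(a_u;Y_u)$. By the chain rule,
$$\sum_{u:\,q(u)=q}\alpha_u=\mathbb I(a^q;\Pi_q\mid B)\le c_q.$$
So all but $1000C/D$ rows of $Z_p$ have $\alpha_u\le D/1000$. Fix such a row.

Call $b\in\mathbb F_2^D$ *light* if $\nu_u(b)\le2^{-D/2}$. The other vectors form a set of density at most $2^{-D/2}$, determined by $Y_u$. By Lemma 10, $a_u$ is light except with probability $0.004$.

*Step 3: the product measure does not predict the answer.* Define
$$\psi(\xi)=\sum_{b\text{ light}}\nu_u(b)(-1)^{b\cdot\xi}.$$
By Parseval's identity,
$$\sum_\xi\psi(\xi)^2=2^D\sum_{b\text{ light}}\nu_u(b)^2\le2^{D/2}.$$
Thus $\{\xi:|\psi(\xi)|>1/4\}$ has density at most $2^{4-D/2}$. This set is determined by $(A,\Pi_{q(u)})$. By (1) and Lemma 10, it contains $x_{S_u}$ with probability at most $(D/1000+1)/(D/2-4)<0.005$.

If it contains $x_{S_u}$, put $\mathcal E_u=\emptyset$. Otherwise put
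$$\mathcal E_u=\Big\{b\text{ light}:\ b\cdot x_{S_u}=\hat y_u+\sum_{v\notin S_u}A_{uv}x_v\Big\}.$$
In both cases $\nu_u(\mathcal E_u)\le(1+1/4)/2=5/8$.

*Step 4: the posterior does predict it.* The set $\mathcal E_u$ is determined by $(x,B,\Pi,a_{<u})$. As $u$ is reliable,
$$\mathbb E\,\rho_u(\mathcal E_u)=\mathbb P(a_u\in\mathcal E_u)\ge1-0.1-0.004-0.005>7/8.$$
Pinsker's and Jensen's inequalities give $\mathbb E\,\mathrm{KL}(\rho_u\|\nu_u)\ge2(1/4)^2=1/8$. By (3), there are at most $8c_p$ such rows. ∎

### B.2 From PageRank to the Gather Problem

Each matrix entry must correspond to a single potential edge, so that it has at most two copies. This makes the out-degrees random. We add fixed edges to make their fluctuation harmless.

**Lemma 12.** *Let $\Gamma$ be a disjoint union of $d\times d$ blocks covering all rows and columns. Let $n/206\le N\le n/103$ and $\epsilon\le c/d$. Suppose a protocol with traffic $T$ achieves $\ell_1$ error $\epsilon$ with failure probability $10^{-3}$ in a layout with two copies.*

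*Identify the rows and columns with distinct, uniformly random vertices, and give entry $(u,v)$ to the machines of the pair $v\to u$. Then there is a gather protocol with $C=O(T+n)$ such that, with probability at least $3/4$ over the layout, labels and coins, at least $0.8N$ rows are reliable.*

*Proof.* Define $G(A,x)$ as follows, with all vertex labels permuted uniformly and publicly.

- Each row $u$ is a vertex and has 100 *padding* vertices. The only out-edge of each of these vertices is a self-loop.
- Column $v$ has an edge to row $u$ when $A_{uv}=1$. It also has edges to all $100d$ padding vertices of its block.
- Each column $v$ has a *source* with one out-edge. The edge goes to $v$ if $x_v=1$ and is a self-loop otherwise.
- Every remaining vertex has only a self-loop.

The coordinator announces the source edges to the relevant machines with $O(n)$ bits. It runs the PageRank protocol on $G(A,x)$ and on $G(A,0)$.

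Write $d_v=100d+\sum_uA_{uv}$. Definition 1 gives
$$n\,\pi_{A,x}(u)=1+\gamma\sum_vA_{uv}\frac{1+\gamma x_v}{d_v}.$$
With $\bar d=100.5\,d$, it follows that
$$\frac{n\bar d}{\gamma^2}\big(\pi_{A,x}(u)-\pi_{A,0}(u)\big)=\sum_vA_{uv}x_v+\eta_u,\qquad \eta_u=\sum_vA_{uv}x_v\Big(\frac{\bar d}{d_v}-1\Big).\tag{4}$$

For fixed $x$, the $d$ terms of $\eta_u$ are independent. Put $\delta_v=d_v-\bar d$. Then $\mathbb E\delta_v^2=d/4$, and $\mathbb E A_{uv}\delta_v=1/4$ for $(u,v)\in\Gamma$. Also,
$$\frac{\bar d}{d_v}-1=-\frac{\delta_v}{d_v}=-\frac{\delta_v}{\bar d}+\frac{\delta_v^2}{\bar d\,d_v}.$$
Each term therefore has mean at most $1/(400d)$ in absolute value, and second moment at most $1/(40000d)$. Hence $\mathbb E\eta_u^2\le400^{-2}+40000^{-1}$, and $\mathbb P(|\eta_u|\ge1/4)<10^{-3}$.

If both runs succeed, the errors in estimating the left side of (4) sum over all rows to at most $2\epsilon n\bar d/\gamma^2\le N/4000$. So at most $10^{-3}N$ rows have error $1/4$ or more.

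The coordinator rounds each estimate and reduces it modulo 2. The expected fraction of wrong rows is at most $0.004$. By Markov's inequality, with probability at least $3/4$ over the layout, labels and coins, its expectation over $(A,x)$ is at most $0.02$. In that case at least $0.8N$ rows are reliable. ∎

### B.3 Proof of Theorem 1

Put
$$Q=\lfloor c\min\{M,\epsilon^{-1/2},\sqrt n\}\rfloor,\qquad d=10Q^2,\qquad\Delta=400\beta d/Q.$$
Let $N$ be the largest multiple of $d$ not exceeding $n/103$. For small $c$, Lemma 12 applies.

Merge the machines into $Q$ groups of at most $2M/Q$ machines each, and treat each group as one machine. Let $h$ now denote the home group. When the layout is balanced, two distinct randomly labeled vertices have the same home with probability at most $2\beta/Q$.

Call an entry $(u,v)$ *crowded* if any of the following holds:

- $h(u)=h(v)$;
- at least $\Delta$ other rows of its block have home $h(u)$;
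- at least $\Delta$ other columns of its block have home $h(v)$.

By Markov's inequality, an entry is crowded with probability at most $2\beta/Q+1/100\le0.02$. So with probability at least $0.8$, at most a tenth of the entries are crowded.

Combining this with Lemma 12, we can fix a balanced layout, labels and coins so that at least $0.7Nd$ entries are uncrowded and lie in reliable rows. Apply Lemma 11 with $D=Q$. For such an entry, write $q=h(u)$ and $p=h(v)$. There are three possibilities.

1. $v\in X_q$. Each pair $(q,v)$ accounts for at most $\Delta$ uncrowded entries.
2. $u\in Z_p$. Each pair $(p,u)$ accounts for at most $\Delta$ uncrowded entries.
3. Neither holds. Each pair $(p,u)$ accounts for fewer than $D$ entries, giving at most $NQD=0.1Nd$ in total.

Therefore
$$0.6Nd\le\Delta\sum_p\big(|X_p|+|Z_p|\big)\le2008\,\Delta C,$$
and $C=\Omega(NQ)$. Since $C=O(T+n)$ and $Q$ exceeds a large constant, $T=\Omega(nQ)$. ∎

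### B.4 Proof of Theorem 2

Use Lemma 12 with $d=N=\lfloor n/103\rfloor$. Fix a balanced layout, labels and coins for which at least $0.8N$ rows are reliable. Apply Lemma 11 with $D=M$.

Put $b_p=c_p+C/M$, so that $\sum_pb_p=2C$ and $|X_p|,|Z_p|=O(b_p)$. Let $\theta=n/\sqrt M$, and call $p$ *quiet* if $b_p\le\theta$. Then
$$\sum_{p\text{ quiet}}b_p^2\le2\theta C.\tag{5}$$

We discard three sets of entries:

- those in unreliable rows, at most $0.2N^2$;
- those known to a machine that is not quiet, at most $(2C/\theta)\,\beta\theta^2=2\beta\theta C$;
- those in reliable rows with $L(u,v)=\{p,q\}$, $p\ne0$, $u\notin Z_p$ and $v\notin X_q$, at most $NM^2D\le0.1N^2$.

A remaining entry on two real machines $p,q$ satisfies
$$(u\in Z_p\ \text{ or }\ v\in X_q)\quad\text{and}\quad(u\in Z_q\ \text{ or }\ v\in X_p).$$
A remaining entry on a single real machine $p$ has $u\in Z_p$. So every remaining entry is of one of the following three types, where only real machines are counted. We show that each type has $O(\theta C)$ entries.

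*Type 1: some machine $p$ of the entry has both $u\in Z_p$ and $v\in X_p$.* There are at most $\sum_{p\text{ quiet}}|Z_p||X_p|=O(\theta C)$ such entries, by (5).

*Type 2: every machine $p$ of the entry has $v\in X_p$.* Fix $v$. Let $F$ be the set of these entries in column $v$, and let $H_v$ be the set of quiet machines with $v\in X_p$. Only machines in $H_v$ know entries of $F$.

By Lemma 9, the output is determined by $x$, the entries outside $F$, and $\Pi_{H_v}$. Conditioned on $x_v=1$, these data predict each entry of $F$ with error probability at most $0.2$. Writing $h_2$ for binary entropy, Fano's inequality gives
$$c(H_v)\ge\mathbb I(A_F;\Pi_{H_v}\mid x,A_{\Gamma\setminus F})\ge\tfrac12\big(1-h_2(0.2)\big)|F|\ge|F|/8.$$
Summing over $v$, the number of entries is at most $8\sum_{p\text{ quiet}}c_p|X_p|=O(\theta C)$.

*Type 3: every machine $p$ of the entry has $u\in Z_p$.* Fix a row $u$ whose set $F$ of such entries is nonempty. Let $H_u$ be the set of quiet machines with $u\in Z_p$. Write $a=A_F$, and let $\xi$ be the corresponding bits of $x$.

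Once all other inputs are fixed, Lemma 9 gives
$$(-1)^{\hat y_u}=\sum_\tau g_\tau(a)f_\tau(\xi),\qquad|g_\tau|,|f_\tau|\le1,$$
where $\tau$ ranges over the values of $\Pi_{H_u}$. By orthogonality of characters, each term has correlation at most $2^{-|F|/2}$ with $(-1)^{a\cdot\xi}$.

The output has correlation at least $0.8$ with the correct answer. Values of $\tau$ longer than $10c(H_u)$ have total probability at most $0.1$. Hence $0.7\le2^{10c(H_u)-|F|/2}$, and $|F|=O(c(H_u))$. Summing over $u$, the number of entries is $O(\sum_{p\text{ quiet}}c_p|Z_p|)=O(\theta C)$.

Altogether $0.7N^2=O(\theta C)$, so $C=\Omega(n\sqrt M)$. Since $C=O(T+n)$ and $M$ is large, the theorem follows. ∎

### B.5 Proof of Theorem 3

In the *scalar problem*, $A$ is a uniform $N\times N$ matrix over $\mathbb F_2$, and entry $(u,v)$ is known to the machines in $L(u,v)$. The coordinator holds independent uniform vectors $z$ and $x$. It must output $z'Ax$ with probability at least $0.9$.

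**Lemma 13.** *Under the hypotheses of Theorem 3, there is a deterministic protocol for the scalar problem with $N=\lfloor n/50\rfloor$ and $C=O((T+n)\log n)$. Each row $u$ corresponds to two vertices $u^0,u^1$. The set $L(u,v)$ consists of the machines of the pairs $v\to u^0$ and $v\to u^1$ in a balanced layout.*

*Proof.* We measure PageRank in units of $p_T/n$, so a vertex without in-edges has mass 1. The graph has the following parts.

- Each column has a source, as in Lemma 12.
- Column $v$ has an edge to $u^{A_{uv}}$ for every row $u$, so its out-degree is $N$.
- There are two targets $t_+,t_-$, whose only out-edges are self-loops.
- The vertex $u^1$ has one out-edge, which goes to $t_+$ if $z_u=1$ and is a self-loop otherwise. The vertex $u^0$ has a self-loop.

The total mass of the row vertices pointing to $t_+$ is
$$\sigma(x)=\sum_uz_u\Big(1+\frac\gamma N\sum_vA_{uv}(1+\gamma x_v)\Big)\in[0,3N].$$
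Over the integers, $\sigma(x)-\sigma(0)=\gamma^2z'Ax/N$. It suffices to find both values with error less than $\gamma^2/(4N)$.

To compare $\sigma$ with a threshold, add one vertex with edges to $16N$ *fed* vertices. Call all remaining vertices *plain*; there are at least $22N$ of them. The coordinator points each fed or plain vertex to $t_+$, to $t_-$, or to itself. When it points to a target, a plain vertex has mass $1$ and a fed vertex has mass $1+g$, where $g=\gamma/(16N)$.

Point $N$ plain vertices to each target. The targets then have mass $\Omega(N)$ and all other vertices have mass $O(1)$. So a correct answer is always a target.

Let $i,j$ be integers with $-1\le i\le3N+1$ and $|j|\le16N$. Point $|j|$ fed vertices to one target and $|j|$ plain vertices to the other, and use $|i|$ further plain vertices. With the appropriate choice of targets, this gives
$$\pi(t_+)-\pi(t_-)=\frac\gamma n(\sigma-\theta),\qquad\theta=i+jg.$$

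Since $\gamma\ge1/2$, the available thresholds have gaps at most $g$. Select an increasing sequence of them that runs from below $0$ to above $3N$, with gaps between $g$ and $2g$. A successful run compares $\sigma$ with $\theta$ correctly unless $|\sigma-\theta|\le n\epsilon/\gamma$, and this tolerance is less than $g/2$. Binary search therefore finds $\sigma$ with error less than $3g/2<\gamma^2/(4N)$. It uses $O(\log n)$ runs, each preceded by $O(n)$ bits announcing the coordinator's edges.

For fixed $(A,z,x)$, each search has at most one ambiguous threshold. So only $O(\log n)$ graphs can be queried along correct searches, and this set of graphs does not depend on the layout. By a union bound, both searches succeed with probability $1-o(1)$. Averaging lets us fix a balanced layout and the coins. ∎

In the next lemma, a set $H$ of machines acts as a source of advice. Either the advice is about as long as $z$, or the other machines must communicate a great deal.

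**Lemma 14.** *Consider a deterministic protocol for the scalar problem in which $|L(u,v)|\le R$ for all entries, where $R\ge2$. Let $H$ be a set of machines, $Z$ a set of at least $N/4$ rows, and $D\ge2\log N+10$. Suppose each $u\in Z$ has a set $S_u$ of $D$ columns and a core $K_u$ of at most $R$ machines, such that*
$$L(u,v)\subseteq H\cup K_u\quad\text{for all }v\in S_u.$$
*Suppose each machine lies in at most $\Delta$ cores, where $\Delta\ge1$. Then*
$$c(H)=\Omega(N)\qquad\text{or}\qquad C=\Omega\Big(\frac{DN}{R^2\Delta}\Big).$$

We use the following form of Finner's inequality [8]. If $f_i$ are nonnegative functions of independent variables, and each variable affects at most $R$ of them, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^R)^{1/R}$.

*Proof.* Remove the machines of $H$ from the cores. Represent the output as $\pm1$, and replace it by $0$ when $|\Pi|>20C$ or $|\Pi_H|>20c(H)$. Its correlation with $\chi_z=(-1)^{z'Ax}$ is still at least $0.7$.

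*Step 1: removing $H$.* Fix $x$. By Lemma 9, the output equals $\sum_\tau g_\tau(A)f_{z,\tau}(A)$, where $\tau$ ranges over at most $2^{20c(H)}$ values of $\Pi_H$.

Here $g_\tau$ is the indicator that the machines of $H$ are consistent with $\tau$. It does not depend on $z$. The function $f_{z,\tau}$ is a signed sum of at most $2^{20C}$ terms, each a product of consistency indicators of the machines outside $H$. These terms have disjoint supports, so $|f_{z,\tau}|\le1$.

Let $\bar z$ be an independent copy of $z$. By Cauchy–Schwarz, the correlation for this $x$ is at most
$$\sum_\tau\Big(\mathbb E_{z,\bar z}\,\mathbb E_A\big[f_{z,\tau}\,f_{\bar z,\tau}\,\chi_{z+\bar z}\big]\Big)^{1/2}.\tag{6}$$

*Step 2: the bias of one core.* For $u\in Z$, write $a_u=A_{u,S_u}$. Let $\omega$ specify two channel histories for each machine of $K_u$, and let $|\omega|$ be their total length. Let $F_\omega(A)$ indicate consistency with all of them. Define
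$$\phi_{u,\omega}=\mathbb E_{a_u}\big[F_\omega(A)(-1)^{a_u\cdot x_{S_u}}\big],\qquad\Phi_u=\Big(\sum_\omega2^{-|\omega|}\phi_{u,\omega}^2\Big)^{1/2}.$$
These quantities depend only on $x$ and on entries known to $K_u$.

By definition, $|\phi_{u,\omega}|\le2^{|\omega|/2}\Phi_u$. Kraft's inequality gives $\Phi_u\le1$, and Parseval's identity gives $\mathbb E_x\Phi_u^2\le2^{-D}$. So, except for a fraction $N2^{-D/2}\le1/32$ of the vectors $x$,
$$\mathbb E_A\Phi_u^2\le2^{-D/2}\quad\text{for all }u\in Z.\tag{7}$$
Fix an $x$ satisfying (7).

*Step 3: many cores.* By Hoeffding's inequality, $z+\bar z$ has at least $|Z|/4$ ones in $Z$, except with probability $e^{-|Z|/8}$. Among these rows, greedily choose a set $Y$ of at least $|Z|/(4R\Delta)$ rows with pairwise disjoint cores.

Expand $f_{z,\tau}f_{\bar z,\tau}$ into at most $2^{40C}$ terms. In each term, condition on all entries other than $(a_u)_{u\in Y}$. A machine outside $H$ sees $a_u$ only if it belongs to $K_u$. The conditional expectation of the term times $\chi_{z+\bar z}$ therefore factors over $Y$. Its absolute value is at most $\prod_{u\in Y}|\phi_{u,\omega_u}|$, where $\sum_u|\omega_u|\le40C$.

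Each entry affects at most $R$ of the functions $\Phi_u$ with $u\in Y$, because the cores are disjoint. Finner's inequality and (7) now give
$$\big|\mathbb E_A[f_{z,\tau}f_{\bar z,\tau}\chi_{z+\bar z}]\big|\le2^{60C}\,\mathbb E_A\prod_{u\in Y}\Phi_u\le2^{60C}\prod_{u\in Y}\big(\mathbb E_A\Phi_u^2\big)^{1/R}\le2^{60C-D|Z|/(8R^2\Delta)}.$$

Substituting in (6) and averaging over $x$,
$$0.7\le\frac1{32}+2^{20c(H)}\Big(e^{-|Z|/8}+2^{60C-D|Z|/(8R^2\Delta)}\Big)^{1/2}.$$
Suppose $c(H)\le|Z|/1000$. Then $2^{40c(H)}e^{-|Z|/8}=o(1)$. Since $c(H)\le C$, we obtain $100C\ge D|Z|/(8R^2\Delta)-2$. As $C\ge1$, this is the second alternative. ∎

It remains to find $H$ and the cores in the instance of Lemma 13.

**Edge-cuts.** Take $R=3$ and $D=\lceil N/\sqrt M\rceil$. Each machine is home to at most $\Delta=\beta n/M=O(D)$ vertices. So we can form $\Omega(\sqrt M)$ disjoint groups of machines, each home to at least $D$ columns. Let $H$ be the group of least cost, so that $c(H)=O(C/\sqrt M)$.

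Take $Z=W$ and $K_u=\{h(u^0),h(u^1)\}$, and let $S_u$ be any $D$ columns homed in $H$. Both alternatives of Lemma 14 give $C=\Omega(n\sqrt M)$.

**General layouts.** Put
$$R=2r,\qquad s=M^{1/(3R+1)},\qquad\kappa=10Rs.$$
For each row $u$, choose an inclusion-maximal set $K_u$ of machines such that
$$V_u=\{v:K_u\subseteq L(u,v)\}$$
has size at least $\kappa^{-|K_u|}N$. The empty set qualifies, and $|K_u|\le R$.

For $v\in V_u$, put $J_v=L(u,v)\setminus K_u$. By maximality, any set $J$ is contained in $J_v$ for at most a $\kappa^{-|J|}$ fraction of the columns $v\in V_u$.

Put each machine in $H$ independently with probability $1/s$, and define
$$\Lambda_u=\frac1{|V_u|}\sum_{v\in V_u}s^{|J_v|}\,\mathbf 1[J_v\subseteq H].$$
Then $\mathbb E\Lambda_u=1$. For independent uniform $v,w\in V_u$,
$$\mathbb E\Lambda_u^2=\mathbb E_{v,w}\,s^{|J_v\cap J_w|}\le\mathbb E_v\sum_{J\subseteq J_v}(s/\kappa)^{|J|}\le(1+s/\kappa)^R\le e^{0.1}.$$

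Let $Z=\{u:\Lambda_u\ge1/2\}$. Chebyshev's inequality gives $\mathbb E|Z|\ge0.57N$, so $|Z|\ge N/4$ with probability greater than $0.4$. By Markov's inequality, $c(H)\le4C/s$ with probability at least $3/4$. Fix an $H$ for which both hold.

Each $u\in Z$ has at least $D=\lceil N(s\kappa)^{-R}/2\rceil$ columns with $L(u,v)\subseteq H\cup K_u$. Here $D=\Omega(NM^{-2/3})=\Omega(n^{1/3})$, so $D\ge2\log N+10$.

A machine in $K_u$ knows at least $\kappa^{-R}N$ entries of row $u$. By balance, it lies in at most $\Delta=\beta\kappa^Rn^2/(MN)$ cores. Lemma 14 gives
$$C=\Omega(Ns)\qquad\text{or}\qquad C=\Omega(NMs^{-3R})=\Omega(Ns).$$

Since $s=M^{1/(6r+1)}$ and $C=O((T+n)\log n)$, both parts of Theorem 3 follow. ∎
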